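# Remote Estimation Games with Signaling: The Critical Privacy Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players track each other's random walks, and a sample taken by either one reveals both states. Each player pays for its samples and its squared error, and gains $\alpha$ times the squared error of its opponent. We study Nash equilibria over all causal sampling policies, with discounted costs and last-sample estimators. We compute an exponent $\Theta$, depending only on $\alpha$ and the ratio of the step variances, such that in every equilibrium the time between samples has tail $O(n^{-p})$ for all $p<\Theta$. The exponent is infinite for $\alpha\le1$. Stationary equilibria exist, and for $\alpha>1$ each of them has tail $n^{-\Theta+o(1)}$. This gives a critical weight $\alpha^*$, independent of the sampling costs and the discount factor. Below it, every equilibrium keeps the mean-square errors bounded. Above it, every stationary equilibrium has infinite long-run mean-square errors. For equal variances $\alpha^*=4.311\ldots$, whereas constant sampling probabilities give the threshold $1$.

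## 1. Introduction

A monitor that probes a remote system often exposes itself in doing so. Dokme, Velicheti, Bastopcu and Başar (2024) modeled this as a game between the owners of two random walks, each of whom puts a weight $\alpha$ on keeping its own state hidden. They found the Stackelberg equilibrium among policies that sample with a constant probability. If $\rho$ is the ratio of the step variances, their equilibrium has bounded errors exactly when $\alpha<\max\{\rho,1/\rho\}$. Otherwise nobody ever samples.

As they note, their restriction removes signaling. A player knows how far it has moved since the last sample, and prefers to sample when it has little to give away. Its silence then suggests a large move. This makes the opponent more eager to sample, so the opponent's silence suggests a large move too. We ask when this feedback keeps the estimation errors bounded.

For a cooperative sensor, the optimal rule in standard models is to transmit when the error is large (Lipsa and Martins, 2011; Nayyar et al., 2013; Sun et al., 2020). When observations are lost at random, boundedness of the error is governed by a critical arrival probability (Sinopoli et al., 2004). Here the arrivals are chosen by players with conflicting aims. Recent games of strategic timeliness treat Markov chains sampled at state-dependent Poisson rates (Gundogan and Bastopcu, 2026).

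We keep the dynamics, estimators and stage costs of Dokme et al., and allow every causal policy. We make two other changes: we study Nash equilibria, and we discount the costs. Theorem 11 bounds the tail of the time between samples in every equilibrium, including those sustained by history-dependent threats. It also shows that for $\alpha>1$ every stationary equilibrium attains the exponent in this bound. Corollary 12 deduces the critical weight. For equal variances it is

$$\alpha^*=3+2\sqrt e\int_1^\infty e^{-x^2/2}\,dx=4.311\ldots$$

The play between two samples is a stopping game with private information on both sides. Zero-sum games of this kind are studied by Gensbittel and Grün (2019). Gaitsgori and Groenewald (2023) use square-root boundaries to construct equilibria with infinite payoffs in a nonzero-sum Brownian game. The feedback above is a two-sided form of the unraveling of Grossman (1981) and Milgrom (1981); Kremer et al. (2024) study disclosure of a random walk by one sender. Survival exponents for a *given* square-root boundary, and their reduction to an Ornstein–Uhlenbeck eigenvalue problem, go back to Breiman (1967) and Uchiyama (1980); see Denisov et al. (2025) for random walks. In our game each boundary is determined by the conditional law of the other walk. The main task is to show that equilibrium forces the square-root shape.

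Section 2 gives the model. Section 3 analyzes the error under square-root boundaries and defines $\Theta$. Section 4 characterizes the equilibria. Section 5 gives numerical values, and Section 6 concludes.

## 2. System Model

The players are $P_1$ and $P_2$, and $j$ always denotes the opponent of $i$. The states $x_1(t)$ and $x_2(t)$ are independent random walks. A step of $x_i$ equals $1$ or $-1$ with probability $\alpha_i\in(0,1/2)$ each, and $0$ otherwise. We write $q_i=2\alpha_i$ for its variance and $\rho=q_1/q_2$.

The initial states are public, so time $0$ counts as a sample. At each time $t\ge1$, player $P_i$ observes $x_i(t)$ and chooses $u_i(t)\in\{0,1\}$. The choices are simultaneous. If either equals $1$, both current states are revealed. The *public history* consists of past actions and revealed states.

A *policy* of $P_i$ gives its sampling probability as an arbitrary function of the public history and its own path. The players randomize independently. A policy is *stationary* if it depends only on the sequence of the player's own steps since the last sample.

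The estimate $\hat x_i(t)$ is the last value of $x_i$ revealed at or before time $t$. Let $e_i(t)=x_i(t)-\hat x_i(t)$, and let $\Delta(t)$ be the time since that sample, the age of information. Player $P_i$ minimizes

$$J_i=\mathbb E\sum_{t\ge1}\beta^t\left[e_j(t)^2-\alpha\,e_i(t)^2+c_iu_i(t)\right],\tag{1}$$

where $\alpha>0$, $c_i>0$ and $0<\beta<1$. The cost is finite because $|e_i(t)|\le t$.

We discount because, for $\alpha>\max\{\rho,1/\rho\}$, mutual silence gives both players average cost $-\infty$. The average criterion then cannot register any gain from deviating. Stability will be measured without discounting.

## 3. Estimation Error Analysis

Fix a pair of policies. A *cycle* is the play that follows a public history of positive probability ending with a sample, at time $t_0$ say. Within a cycle, all probabilities are conditional on that history. Let $X_i(n)=x_i(t_0+n)-x_i(t_0)$. Let $\tau_i\in\{1,2,\dots,\infty\}$ be the age at which $P_i$ would first sample if $P_j$ stayed silent. The cycle has length $T=\min\{\tau_1,\tau_2\}$.

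Given the two paths, the probability of a public history is a product of one factor for each player. Hence $(X_1,\tau_1)$ and $(X_2,\tau_2)$ are independent, and $\tau_i$ is a randomized stopping time of $X_i$. Define

$$S_i(n)=\mathbb P(\tau_i>n),\qquad S(n)=S_1(n)S_2(n)=\mathbb P(T>n),$$

$$M_i(n)=\mathbb E[X_i(n)^2\mid\tau_i>n],\qquad f_i(n)=\sqrt{M_j(n)/\alpha},$$

with $M_i(n)=0$ if $S_i(n)=0$. A silent slot at age $n$ has expected cost $\alpha(f_i(n)^2-X_i(n)^2)$ for $P_i$. Thus $f_i(n)$ is its break-even displacement.

We next describe the error under a square-root boundary. If $W$ is a Brownian motion, then $e^{-u/2}W(e^u)$ is an Ornstein–Uhlenbeck process, reversible for the standard Gaussian measure $\gamma$. Kill it at a level $z\ge0$. We use the following standard Sturm–Liouville facts.

The killed generator is self-adjoint on $L^2((z,\infty),\gamma)$ with discrete spectrum. Its top eigenvalue $-\theta(z)$ is simple, with eigenfunction $e^{x^2/4}\psi_z(x)$, where

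$$\psi_z''=\left(\tfrac{x^2}4-\tfrac12-2\theta(z)\right)\psi_z,\qquad \psi_z(z)=0,\qquad\psi_z>0\text{ on }(z,\infty).\tag{2}$$

Thus $\psi_z$ is the parabolic cylinder function $D_{2\theta(z)}$, and $z$ is its largest zero. The function $\theta$ is continuous and increases strictly from $\theta(0)=1/2$ to $\infty$.

Let $\pi_z$ be the probability density on $(z,\infty)$ proportional to $e^{-x^2/4}\psi_z(x)$. Its second moment $m(z)$ is continuous in $z$. Integrating $\frac12\pi_z''+\frac12(x\pi_z)'=-\theta(z)\pi_z$ against $1$ and $x^2$ gives

$$(\theta(z)-1)\,m(z)=\theta(z)z^2-1.\tag{3}$$

**Lemma 1.** *The function $m$ is strictly increasing. The function $R(z)=m(z)/z^2$ decreases strictly from $\infty$ to $1$.*

**Proof.** Let $z<z'$. On $(z',\infty)$ the Wronskian $\psi_{z'}'\psi_z-\psi_z'\psi_{z'}$ has derivative $-2(\theta(z')-\theta(z))\psi_z\psi_{z'}<0$. It vanishes at infinity, so it is positive. Hence $\pi_{z'}/\pi_z$ increases, and $m(z')>m(z)$.

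Now put $u(y)=\psi_z(z+y)$, $v(y)=\psi_{z'}(z'+y)$ and $w=v'u-u'v$. Then $w(0)=w(\infty)=0$, and

$$w'=\left[\tfrac14\big((z'+y)^2-(z+y)^2\big)-2\big(\theta(z')-\theta(z)\big)\right]uv.$$

The bracket is strictly increasing, so $w<0$ on $(0,\infty)$ and $v/u$ decreases. Therefore $\pi_{z'}(z'+y)/\pi_z(z+y)$ decreases. So the overshoot $Y_z$ above $z$ under $\pi_z$ is stochastically decreasing in $z$, and $R(z)=\mathbb E(1+Y_z/z)^2$ is strictly decreasing. The limits follow from (3). ∎

Suppose that $P_i$ samples when $|X_i(n)|$ falls below $z_i\sqrt{q_in}$. One then expects $M_i(n)\approx m(z_i)q_in$. The two boundaries are the break-even displacements when

$$\alpha q_1z_1^2=q_2\,m(z_2),\qquad \alpha q_2z_2^2=q_1\,m(z_1).\tag{4}$$

**Lemma 2.** *For $\alpha>1$, system (4) has a unique positive solution. The number*

$$\Theta=\theta(z_1)+\theta(z_2)$$

*decreases continuously and strictly from $\infty$ to $1$ as $\alpha$ runs over $(1,\infty)$.*

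**Proof.** Given $z>0$, let $z_2$ solve the second equation with $z_1=z$. Let $\Psi(z)$ be the value of $z_1$ that then solves the first. We have

$$\Psi(z)^2/z^2=R(z)R(z_2)/\alpha^2.$$

By Lemma 1 this decreases strictly from $\infty$ to $\alpha^{-2}$, so $\Psi$ has a unique fixed point. Also, $\Psi(z)$ is continuous and strictly decreasing in $\alpha$. Hence so is $z_1$, and by symmetry so is $z_2$.

As $\alpha\downarrow1$, the identity $R(z_1)R(z_2)=\alpha^2$ forces $z_1,z_2\to\infty$. As $\alpha\to\infty$, (4) forces $z_1,z_2\to0$. ∎

We set $\Theta=\infty$ for $\alpha\le1$. **The critical weight $\alpha^*=\alpha^*(\rho)$ is the unique $\alpha$ with $\Theta=2$.**

We need two further facts about Brownian motion. Fix constants $\varepsilon,C>0$ and a positive function $\delta$. Let $\mathcal M$ be the set of laws $\mu$ on $[0,\infty)$ with

$$\int e^{\varepsilon x^2}d\mu\le C,\qquad\mu([a,\infty))\ge\delta(a)\quad\text{for all }a>0.\tag{5}$$

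Start $W$ at time $s>0$ with $W(s)/\sqrt s\sim\mu\in\mathcal M$. For a positive nondecreasing function $\zeta$, let $A_t(\zeta)$ be the event that $W\ge\zeta$ on $[s,t]$.

**Lemma 3.** *(a) If $\zeta\le\zeta'$, then $\mathbb E[W(t)^2\mid A_t(\zeta)]\le\mathbb E[W(t)^2\mid A_t(\zeta')]$.*

*(b) Let $\zeta(v)=z\sqrt v$ with $z>0$. There are constants $\kappa(\mu)>0$ such that, as $t/s\to\infty$, uniformly over $\mu\in\mathcal M$,*

$$\mathbb P(A_t(\zeta))=(1+o(1))\,\kappa(\mu)(t/s)^{-\theta(z)},\qquad \mathbb E[W(t)^2/t\mid A_t(\zeta)]\to m(z).$$

**Proof.** (a) First impose the barriers at finitely many times, including $t$. At each of these times, the surviving measure for $\zeta'$ has a nondecreasing density with respect to that for $\zeta$. Indeed, truncation preserves this property. So does Gaussian convolution, because the Gaussian kernel has monotone likelihood ratio (Karlin, 1968). Since survivors are positive, the inequality follows. Now let the finite sets increase to a dense set containing $s$ and the jumps of both barriers.

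(b) By Mehler's formula, for $u\ge1$ the Ornstein–Uhlenbeck transition density from $x$ at time $u$, relative to $\gamma$, has $L^2(\gamma)$ norm at most $2\exp(e^{-u}x^2/2)$. By (5), at some fixed time the killed law therefore has a density bounded in $L^2(\gamma)$, uniformly in $\mu$.

Let $h$ be the normalized top eigenfunction, extended by zero below $z$. For $\varphi\in\{1,x^2\}$, the spectral gap gives, uniformly in $\mu$,

$$(t/s)^{\theta(z)}\,\mathbb E\big[\varphi(W(t)/\sqrt t);A_t(\zeta)\big]\to\int h\,d\mu\int h\varphi\,d\gamma .$$

By (5), a fixed compact subset of $(z,\infty)$ has $\mu$-mass bounded below. So $\int h\,d\mu$ is bounded below, and both claims follow. ∎

## 4. Equilibrium Characterization

**Definition 4.** A *Nash equilibrium* (NE) is a pair of policies in which each minimizes its owner's cost (1) among all policies. It is *stationary* if both policies are stationary.

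Below, $K$ and $C$ denote constants that depend only on the parameters of the game and may change from line to line. We say that $P_i$ *samples* $x$ at age $n$ if $\mathbb P(\tau_i=n,X_i(n)=x)>0$. It *withholds* $y$ at age $n$ if $\mathbb P(\tau_i>n,X_i(n)=y)>0$.

Promises and threats about later cycles are worth only a bounded amount. This constrains every equilibrium.

**Lemma 5.** *There is a constant $K$ with the following property. Consider any cycle of any NE and an age $n\ge1$ with $S(n)>0$. Put $d(n)=KS(n-1)/S(n)$. Every $x$ sampled and every $y$ withheld by $P_i$ at age $n$ satisfy*

$$x^2\le f_i(n)^2+d(n),\qquad x^2\le y^2+d(n),\tag{6}$$

$$f_i(n)^2-y^2\le d(n)+\sum_{l\ge1}\beta^l\left[(|y|+l)^2-f_i(n+l)^2\right]^+.\tag{7}$$

**Proof.** Consider the cost of $P_i$ from a sample onward, discounted to the time of that sample. It is always at least $-\alpha\sum_l\beta^ll^2$. It is at most $c_i/(1-\beta)$ if $P_i$ samples in every later slot. Let $K_0$ bound both numbers in absolute value.

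Let $Z$ be a copy of the walk of $P_i$ started at $0$, and define

$$F(x)=\sup_{\sigma\ge1}\mathbb E\sum_{0\le l<\sigma}\beta^l\,\frac{S_j(n+l)}{S_j(n)}\left[(x+Z_l)^2-f_i(n+l)^2\right],$$

where $\sigma$ ranges over randomized stopping times of $Z$. The function $F(x)-x^2$ is a supremum of convex functions and is even. Hence it is nondecreasing in $|x|$. Also $F(x)\ge x^2-f_i(n)^2$.

Put $r=S_j(n)/S_j(n-1)$, and suppose that $P_i$ has displacement $x$ at age $n$. Its best continuation cost after sampling lies in $[-K_0,K_0]$. By the independence in Section 3, its best continuation cost after staying silent is within $K_0$ of $-\alpha rF(x)$.

An action used with positive probability at an information set of positive probability must be optimal. Hence

$$F(x)\le\frac{2K_0}{\alpha r}\ \text{ for sampled }x,\qquad F(y)\ge-\frac{2K_0}{\alpha r}\ \text{ for withheld }y.$$

Since $1/r\le S(n-1)/S(n)$, the two properties of $F$ give (6) with $K=4K_0/\alpha$. Bounding each term with $l\ge1$ in $F(y)$ by its positive part gives (7). ∎

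For stationary equilibria the ordering in (6) is exact.

**Theorem 6.** *(a) A stationary NE exists in which each policy is invariant under $X_i\mapsto-X_i$.*

*(b) In every stationary NE, at each age with $S(n)>0$, every $x$ sampled and every $y$ withheld by $P_i$ satisfy $|x|\le|y|$ and $x^2\le f_i(n)^2+K$.*

*(c) If $\alpha\ge1$, every stationary NE has $S(n)>0$ for all $n$.*

**Proof.** (a) Represent a stationary policy by the probabilities that $\tau_i>n$ given each path of length $n$. These families form a compact convex set in the product topology. By renewal, $J_i=L_i/(1-\mathbb E\beta^T)$, where

$$L_i=\mathbb E\Big[\sum_{n<T}\beta^n\big(X_j(n)^2-\alpha X_i(n)^2\big)+c_i\beta^T\mathbf 1\{\tau_i=T\}\Big].$$

The numerator and denominator are jointly continuous and affine in each policy. The denominator is at least $1-\beta$. So $J_i$ is continuous, and quasi-convex in the policy of $P_i$.

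The Debreu–Fan–Glicksberg theorem states that a game with compact convex strategy sets and costs of this kind has an equilibrium. This gives an equilibrium among stationary policies. Averaging each policy with its reflection changes no cost against any stationary opponent, so we may take it symmetric.

Let $V$ be the equilibrium cost of $P_i$. Every stopping rule of $P_i$ satisfies

$$L_i+V\,\mathbb E\beta^T\ge V,\tag{8}$$

with equality for $\tau_i$. Apply (8) to the first $k$ cycles of an arbitrary policy of $P_i$. Its cost is then at least $V-O(\beta^k)$. Letting $k\to\infty$ proves (a).

(b) Comparing stopping at consecutive ages shows that, for a rule $\tau$, the left side of (8) equals

$$\beta(c_i+V)-\mathbb E\sum_{1\le n<\tau}\beta^ng(n,X_i(n)),$$

where

$$g(n,x)=c_iS_j(n-1)+S_j(n)\left[\alpha x^2-M_j(n)+(1-\beta)V-\beta c_i\right].\tag{9}$$

Let $G(n,x)=\sup_{\sigma\ge1}\mathbb E\sum_{0\le l<\sigma}\beta^lg(n+l,x+Z_l)$. Since $\tau_i$ is optimal, sampled points have $g\le G\le0$, and withheld points have $G\ge0$.

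As in Lemma 5, $G(n,x)-\alpha S_j(n)x^2$ is even and convex. So $G$ is strictly increasing in $|x|$, which gives the first claim. The second follows from $g\le0$ and $|V|\le K_0$.

(c) Suppose that $k$ is the first age with $S(k)=0$, and say $S_2(k)=0$. For $P_1$, (9) gives $g(k,\cdot)>0$, so $P_1$ does not sample at age $k$. Therefore

$$S_1(k)=S_1(k-1)>0,\qquad M_1(k)=M_1(k-1)+q_1\le(k-1)^2+1.$$

By (b) and induction, $P_2$ withholds a displacement of size $n$ at each age $n<k$. So it samples one of size $k$ at age $k$. With $V$ now the cost of $P_2$, (9) gives

$$\alpha k^2<M_1(k)-(1-\beta)V.\tag{10}$$

By Wald's identity,

$$S_2(n)M_2(n)\le\mathbb EX_2(n\wedge\tau_2)^2\le\sum_{0\le l<n}S_2(l).$$

Since $\beta^nS_1(n)$ is nonincreasing,

$$-L_2\le\alpha\sum_{n=1}^{k-1}\beta^nS_1(n)\sum_{0\le l<n}S_2(l)\le\alpha(k-1)\sum_{l\ge0}\beta^lS(l).$$

Also $1-\mathbb E\beta^T=(1-\beta)\sum_{l\ge0}\beta^lS(l)$. Hence $-(1-\beta)V\le\alpha(k-1)$, and (10) gives

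$$\alpha(k^2-k+1)<(k-1)^2+1\le k^2-k+1.$$

This is impossible for $\alpha\ge1$. ∎

For the equilibria in (a), the last sample is the conditional mean of the state, even though silence is informative. Stationary equilibria with biased silence do not arise under conditional-mean estimators either. If silence had conditional mean $\nu\neq0$ at some reached age, its owner could reflect its rule. Against the opponent's fixed estimator, this raises the squared error at that age by $4\nu^2$, lowers it at no age, and leaves the timing unchanged.

We now treat two situations together. A *test sequence* is a sequence of cycles of Nash equilibria, with integers $N\to\infty$ and $n_0=n_0(N)$, of one of two kinds.

- **Kind I.** Here $\alpha>1$, the cycle is that of a fixed stationary NE, and $n_0=0$.
- **Kind II.** For a fixed $p\ge1$, we have $n_0=\lceil N^{1-1/(4p)}\rceil$ and
$$S(N)\ge N^{-p},\qquad S(N)\ge(n/N)^pS(n)\quad(1\le n\le N).\tag{11}$$

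In kind II, the equilibrium may vary with $N$. Such sequences arise if the bound $S(n)=O(n^{-p})$ fails. All limits below are along the sequence, and ages such as $sN$ are rounded down.

**Lemma 7.** *Along a test sequence, uniformly in $n_0\le n\le n'\le N$ and $a\ge0$,*

$$M_i(n')\ge M_i(n)+q_i(n'-n)-o(N),\tag{12}$$

$$\mathbb E\big[(|X_i(n)|-a)^+\mid\tau_i>n\big]\ge\mathbb E(|X_i(n-n_0)|-a)^+-o(\sqrt N),\tag{13}$$

$$|x|\le f_i(n)+o(\sqrt N)\quad\text{for }x\text{ sampled at an age }n\in(n_0,N].\tag{14}$$

*If $\max_{n_0<n\le N}d(n)=o(N)$, as is the case for kind II, then also*

$$|y|\ge f_i(n)-o(\sqrt N)\quad\text{for }y\text{ withheld at an age }n\in(n_0,N/2].\tag{15}$$

**Proof.** Let $r_n=S_i(n)/S_i(n-1)$. For kind II, (11) gives $S(N)/S(n_0)\ge N^{-1/4}$. Hence

$$\max_{n_0<n\le N}d(n)\le KN^{1/4},\qquad\sum_{n_0<n\le N}(1-r_n)\le\log N.\tag{16}$$

Claim (14) now follows from (6) for kind II, and from Theorem 6 for kind I.

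Suppose that $\varphi(x)\le\varphi(y)+\eta_n$ whenever $x$ is sampled and $y$ is withheld at age $n$. Then

$$\mathbb E[\varphi(X_i(n))\mid\tau_i>n]\ge\mathbb E[\varphi(X_i(n))\mid\tau_i>n-1]-(1-r_n)\eta_n.\tag{17}$$

By (6), we may take $\eta_n=d(n)$ for $\varphi=x^2$. We may take $\eta_n=\sqrt{d(n)}$ for any even, convex, 1-Lipschitz $\varphi$. For kind I we may take $\eta_n=0$ in both cases.

Iterating (17) with $\varphi=x^2$ and using (16) gives (12). Even, convex, 1-Lipschitz functions remain so after averaging over a step of the walk, and they are smallest at $0$. Iterating (17) back to age $n_0$ therefore gives (13).

For (15), write $f=f_i(n)$ and assume $|y|<f$. If $n+l\le N$, the bracket in (7) is at most $2lf+l^2+o(N)$, by (12). If $n+l>N$, then $|y|\le n\le l$, and the bracket is at most $4l^2$. Thus

$$f\,(f-|y|)\le f^2-y^2\le Kf+o(N).$$

It follows that $\big((f-|y|-K)^+\big)^2\le o(N)$. ∎

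We consider the cases $\alpha\le1$ and $\alpha>1$ separately.

**Lemma 8.** *If $\alpha\le1$, there is no test sequence of kind II.*

**Proof.** Let $n=\lfloor N/2\rfloor$, and choose $i$ with $M_i(n)\le M_j(n)$. Then $f_i(n)\ge\sqrt{M_i(n)}$. Given $\tau_i>n$, the variable $|X_i(n)|$ is at least $\sqrt{M_i(n)}-o(\sqrt N)$, by (15). Its mean is at most $\sqrt{M_i(n)}$. By Markov's inequality, it lies with conditional probability at least $1/2$ in a deterministic interval $I$ of length $o(\sqrt N)$.

By (11), $S_i(n)/S_i(N/4)\ge5^{-p}$ for large $N$. Hence

$$\mathbb P(|X_i(n)|\in I\mid\tau_i>N/4)\ge5^{-p}/2.$$

But the steps after age $N/4$ are independent of the past. The central limit theorem shows that this probability tends to $0$, a contradiction. ∎

For $\alpha>1$, we first show that the feedback cannot push the displacements beyond the scale $\sqrt n$.

**Lemma 9.** *Let $\alpha>1$. There are a constant $C$ and a positive function $\delta$, depending only on the game, with the following property. Along any test sequence, for fixed $s\in(0,1]$ and $a>0$, and for $n=\lfloor sN\rfloor$ with $N$ large,*

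$$\mathbb E\big[e^{X_i(n)^2/(16n)}\mid\tau_i>n\big]\le C,\qquad\mathbb P\big(|X_i(n)|>a\sqrt n\mid\tau_i>n\big)\ge\delta(a).\tag{18}$$

*Moreover, $\liminf S_i(N)/S_i(sN)>0$, and (15) holds for both kinds.*

**Proof.** Put $B=\lceil f_i(n)+\sqrt n\rceil$ and $Y=(|X_i(n)|-B)^+$. By (12) and (14), for large $N$, player $P_i$ samples no $x$ with $|x|>B$ at ages in $(n_0,n]$.

Let $E=\{|X_i(n_0)|\le B\}$. Partition $E\cap\{\tau_i>n,\,Y>0\}$ according to the last age $\ell<n$ with $|X_i(\ell)|=B$ and the sign of $X_i(\ell)$. Up to null sets, the parts are

$$\big(E\cap\{\tau_i>\ell,\ X_i(\ell)=\pm B\}\big)\cap\{\pm(X_i(k)-X_i(\ell))>0\text{ for }\ell<k\le n\},$$

with $\ell\ge n_0$. The steps after $\ell$ are independent of the first event. So on each part, $Y$ is the endpoint of a walk $Z$ conditioned to stay positive for $l=n-\ell$ steps.

The ballot theorem for integer steps at most $1$ (Takács, 1967) states that

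$$\mathbb P(Z_1,\dots,Z_l>0,\ Z_l=k)=(k/l)\,\mathbb P(Z_l=k),\qquad k\ge1.$$

Hoeffding's lemma gives $\mathbb Ee^{Z_l^2/(4l)}\le\sqrt2$, and $\mathbb E|Z_l|\ge\sqrt l/C$. By Cauchy–Schwarz, the conditional mean of $e^{Y^2/(8n)}$ on each part is at most

$$\mathbb E\big[|Z_l|e^{Z_l^2/(8l)}\big]\big/\,\mathbb E|Z_l|\le C.$$

The event $E^c$ is empty for kind I. For kind II, $\mathbb P(E^c)\le2e^{-n/(2n_0)}$ and $S_i(n)\ge N^{-p}$. Cauchy–Schwarz then gives $\mathbb E[e^{Y^2/(8n)};E^c]=o(S_i(n))$. Therefore

$$\mathbb E\big[e^{Y^2/(8n)}\mid\tau_i>n\big]\le C.$$

Since $|X_i(n)|\le B+Y$, we obtain

$$\sqrt{M_i(n)}\le\sqrt{M_j(n)/\alpha}+C\sqrt n,\qquad i=1,2.$$

As $\alpha>1$, these two inequalities give $M_1(n),M_2(n)\le Cn$. So $B\le C\sqrt n$, and the first bound in (18) follows from $X_i(n)^2\le2B^2+2Y^2$.

Apply (13) at level $a\sqrt n$. By the central limit theorem, its right side is at least $\sqrt n$ times a positive constant that depends only on $a$ and the game. Cauchy–Schwarz and $M_i(n)\le Cn$ give the second bound in (18).

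By (12), (14) and $M_j(N)\le CN$, nothing beyond some level $C\sqrt N$ is sampled at ages in $(n_0,N]$. Given $\tau_i>sN$, we have $|X_i(sN)|>(C+2)\sqrt N$ with probability bounded below. By Kolmogorov's inequality, the walk then stays beyond $C\sqrt N$ until age $N$ with probability at least $3/4$. This proves $\liminf S_i(N)/S_i(sN)>0$.

For kind I, apply this with $s=1/2$ and $N$ running over all integers. Together with Theorem 6(c), it gives $\sup_nd(n)<\infty$. So (15) holds. ∎

The next lemma shows that only one scaling limit is possible.

**Lemma 10.** *Let $\alpha>1$, and let $(z_1,z_2)$ solve (4). Along any test sequence, for fixed $t,t'\in(0,1/2]$,*

$$\frac{M_i(tN)}{q_i\,tN}\to m(z_i),\qquad\frac{S_i(t'N)}{S_i(tN)}\to\Big(\frac t{t'}\Big)^{\theta(z_i)}.$$

**Proof.** It suffices to show that every subsequence has a further subsequence with these limits.

*Step 1: limiting barriers.* By (12), $f_i$ is within $o(\sqrt N)$ of its running maximum on $[n_0,N]$. By Helly's theorem, along a subsequence,

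$$f_i(vN)/\sqrt{q_iN}\to\zeta_i(v)\qquad\text{for all }v\in(0,1/2],\ i=1,2,$$

with $\zeta_i$ nondecreasing. Let $z_i^-$ and $z_i^+$ be the infimum and supremum of $\zeta_i(v)/\sqrt v$. By (12) and (18), $0<z_i^-\le z_i^+<\infty$.

*Step 2: Brownian limit.* Fix $i$ and $0<s<t\le1/2$. Along a further subsequence, the law of $|X_i(sN)|/\sqrt{q_isN}$ given $\tau_i>sN$ converges to some $\mu$. By (18), $\mu$ lies in a class $\mathcal M$ that does not depend on $s$.

The law $\mu$ has no atoms. Indeed, by Lemma 9, probabilities given $\tau_i>sN$ are at most a constant times probabilities given $\tau_i>sN/2$. The central limit theorem applies to the steps between these two ages.

Condition on $\tau_i>sN$, and change the sign of the walk if needed so that $X_i(sN)>0$. By Donsker's theorem, $X_i(vN)/\sqrt{q_iN}$ converges on $[s,t]$ to a Brownian motion $W$ with $W(s)/\sqrt s\sim\mu$. Put

$$D_N=\min_{sN\le n\le tN}\frac{X_i(n)-f_i(n)}{\sqrt{q_iN}},\qquad D=\inf_{s\le v\le t}\big(W(v)-\zeta_i(v)\big).$$

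Then $D_N$ converges to $D$ jointly with the path. To see this, realize the path convergence as almost sure uniform convergence. Pointwise convergence of the barriers gives $\limsup D_N\le D$. For $\liminf D_N\ge D$, partition $[s,t]$ finely and bound the barrier on each piece by its value at the right endpoint, up to $o(1)$.

By (15), a surviving walk cannot reach $0$ on this interval, so it keeps its sign. By (14) and (15), there are $\epsilon_N\to0$ such that, up to null sets,

$$\{D_N>\epsilon_N\}\subset\{\tau_i>tN\}\subset\{D_N\ge-\epsilon_N\}.$$

The variable $D$ is the sum of the atomless variable $W(s)$ and an independent variable. So $\mathbb P(D=0)=0$. With uniform integrability from (18), we conclude that

$$\frac{S_i(tN)}{S_i(sN)}\to\mathbb P(A_t(\zeta_i))>0,\qquad\frac{M_i(tN)}{q_iN}\to\mathbb E[W(t)^2\mid A_t(\zeta_i)].\tag{19}$$

*Step 3: the barriers are square roots.* By the definition of $f_j$, the second limit in (19) equals $\alpha q_j\zeta_j(t)^2/q_i$. This does not depend on $s$ or on the further subsequence. By Lemma 3(a), it lies between the corresponding expectations for the barriers $z_i^-\sqrt v$ and $z_i^+\sqrt v$. Letting $s\to0$ and using Lemma 3(b), we get

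$$q_i\,m(z_i^-)\le\alpha q_j\,\zeta_j(t)^2/t\le q_i\,m(z_i^+)\qquad\text{for all }t\in(0,1/2].\tag{20}$$

By Lemma 1, therefore,

$$\Big(\frac{z_j^+}{z_j^-}\Big)^2\le\frac{m(z_i^+)}{m(z_i^-)}\le\Big(\frac{z_i^+}{z_i^-}\Big)^2,$$

and the last inequality is strict unless $z_i^+=z_i^-$. This holds for both choices of $i$, so $z_i^+=z_i^-$ for both. Now (20) reduces to (4), and Lemma 2 gives $\zeta_i(v)=z_i\sqrt v$. This proves the first limit.

*Step 4: survival.* Let $s<\min\{t,t'\}$. By (19), any limit point of $S_i(t'N)/S_i(tN)$ equals $\mathbb P(A_{t'}(\zeta_i))/\mathbb P(A_t(\zeta_i))$ for some $\mu\in\mathcal M$. Letting $s\to0$ in Lemma 3(b) gives the second limit. ∎

We can now state the main result.

**Theorem 11.** *Consider the discounted game (1), with any $\alpha,c_1,c_2>0$, $\alpha_1,\alpha_2\in(0,1/2)$ and $\beta\in(0,1)$.*

*(a) For every $p<\Theta$ there is a constant $C_p$ such that, in every cycle of every NE,*

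$$\mathbb P(T>n)\le C_p\,n^{-p}\qquad\text{for all }n\ge1.$$

*(b) Let $\alpha>1$, and let $(z_1,z_2)$ solve (4). In every stationary NE there are thresholds $b_i(n)$ such that, almost surely, $P_i$ samples at age $n$ if $|X_i(n)|<b_i(n)$ and stays silent if $|X_i(n)|>b_i(n)$. As $n\to\infty$, for every $\lambda>0$,*

$$b_i(n)\sim z_i\sqrt{q_in},\qquad M_i(n)\sim m(z_i)\,q_in,\qquad\frac{S_i(\lambda n)}{S_i(n)}\to\lambda^{-\theta(z_i)}.$$

*In particular, $\mathbb P(T>n)=n^{-\Theta+o(1)}$.*

**Proof.** (a) Since $\Theta>1$, we may assume $p\ge1$. Suppose the claim fails. Choose cycles and ages $n_k$ with $n_k^pS(n_k)\to\infty$. In the $k$th cycle, let $N$ maximize $n^pS(n)$ over $1\le n\le n_k$. Then $N\to\infty$, and (11) holds for large $k$. This is a test sequence of kind II.

For $\alpha\le1$ this contradicts Lemma 8. For $\alpha>1$ and $t<1/2$, Lemma 10 and (11) give

$$(2t)^\Theta=\lim\frac{S(N/2)}{S(tN)}\ge\liminf\frac{S(N)}{S(tN)}\ge t^p.$$

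This is false for small $t$, because $p<\Theta$.

(b) Apply Lemma 10 to the kind I sequence $N=Ln$, with $t=1/L$ and $t'=\lambda/L$ for a large fixed integer $L$. This gives the limits for $M_i$ and $S_i$. Hence $S$ is regularly varying with index $-\Theta$, which gives the last claim.

Let $b_i(n)$ be the smaller of $\sqrt{f_i(n)^2+K}$ and the least $|y|$ withheld at age $n$. By Theorem 6(b), it has the threshold property. By (15) and (4),

$$b_i(n)=f_i(n)+o(\sqrt n)\sim z_i\sqrt{q_in}.\qquad∎$$

**Corollary 12.** *(a) If $\alpha<\alpha^*$, then $\mathbb E[e_1(t)^2+e_2(t)^2+\Delta(t)]$ is bounded uniformly over all times $t$ and all Nash equilibria.*

*(b) If $\alpha>\alpha^*$, then in every stationary NE the time averages of $\mathbb Ee_1(t)^2$, $\mathbb Ee_2(t)^2$ and $\mathbb E\Delta(t)$ all tend to infinity.*

*(c) For every $\alpha>0$, the expected cycle length is bounded uniformly over all cycles of all Nash equilibria. In particular, mutual silence is never an NE.*

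**Proof.** (a) Choose $p\in(2,\Theta)$ and an integer $k$ with $p(1-1/k)>2$. In every cycle, Hölder's inequality gives

$$\mathbb E[X_i(n)^2+n;\,T>n]\le\|X_i(n)^2+n\|_k\,S(n)^{1-1/k}=O\big(n^{1-p(1-1/k)}\big).$$

This bound is uniform and summable in $n$. Now decompose according to the last sample at or before time $t$. The cycles that start at any given time have total probability at most $1$, so (a) follows.

(c) This follows from Theorem 11(a) and $\Theta>1$.

(b) By (c), the elementary renewal theorem and Fatou's lemma, the lower limit of the time average of $\mathbb Ee_i(t)^2$ is at least $\sum_nS(n)M_i(n)/\mathbb ET$. By Theorem 11(b), the terms are $n^{1-\Theta+o(1)}$. Since $\Theta<2$, the sum diverges. For $\Delta$, replace $M_i(n)$ by $n$. ∎

## 5. Numerical Results

When $2\theta$ is an integer, the top eigenfunction is a Hermite polynomial, so the constants can be computed exactly. For $\theta=1$ it is $x^2-1$, with $z=1$, and

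$$m(1)=\frac{\int_1^\infty x^2(x^2-1)e^{-x^2/2}dx}{\int_1^\infty(x^2-1)e^{-x^2/2}dx}=3+2\sqrt e\int_1^\infty e^{-x^2/2}dx.$$

For equal variances, (4) reduces to $z_1=z_2=z$ and $\alpha=m(z)/z^2$. Then $\Theta=2$ means $z=1$, so $\alpha^*(1)=m(1)$. The other rows below follow from (3).

| $\alpha$ | $z^2$ | $m(z)$ | $\Theta$ |
|---|---|---|---|
| $(65+2\sqrt{10})/45\approx1.585$ | $5+\sqrt{10}$ | $(23+5\sqrt{10})/3$ | $5$ |
| $1+\sqrt6/3\approx1.816$ | $3+\sqrt6$ | $5+2\sqrt6$ | $4$ |
| $7/3$ | $3$ | $7$ | $3$ |
| $\alpha^*\approx4.311$ | $1$ | $\alpha^*$ | $2$ |
| $\to\infty$ | $\to0$ | $\to2$ | $\to1$ |

In every row, players restricted to constant probabilities never sample. By contrast, take $\alpha=7/3$ and any stationary NE. At large ages, each player samples when its displacement falls below about $\sqrt3$ standard deviations. After a long silence, the mean-square error is about seven times what the age alone would suggest. The long-run error is nevertheless finite.

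For very unequal variances the comparison reverses. At $\alpha=\alpha^*$ we have $\theta(z_1)+\theta(z_2)=2$, so $z_1,z_2<\sqrt3$. Dividing the equations in (4) gives

$$\rho^2=\frac{m(z_2)z_2^2}{m(z_1)z_1^2}.$$

As $\rho\to\infty$, this forces $z_1\to0$ and hence $z_2\to\sqrt3$. Therefore

$$\alpha^*(\rho)=\rho\,m(z_1)/z_2^2\sim2\rho/3,$$

which is below the constant-probability threshold $\rho$.

## 6. Discussion and Conclusion

The discounted game has three regimes.

- For $\alpha\le1$, the time between samples has finite moments of every order in every equilibrium.
- For $1<\alpha<\alpha^*$, stationary equilibria have power-law tails, but every equilibrium has bounded errors.
- For $\alpha>\alpha^*$, stationary equilibria still sample at a positive rate, but rare long silences make their long-run errors infinite.

The sampling costs and the discount factor affect neither the exponent nor the boundaries between these regimes. Cheaper samples therefore cannot restore stability of stationary equilibria above $\alpha^*$.

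For $\alpha>1$, no stationary equilibrium lets one player leave all sampling to the other. Given $T>n$, the variables $\tau_i/n$ converge to independent Pareto variables, by Theorem 11(b). So $P_i$ ends a limiting fraction $\theta(z_i)/\Theta$ of the long silences, however large $c_i$ is.

We have not decided stability at $\alpha=\alpha^*$ itself. Instability above $\alpha^*$ is proved only for stationary equilibria. Our constants are not uniform as $\beta\to1$, so the results make no claim about equilibria of the average-cost game.
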